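\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Hardness Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Flin}{\mathcal{F}_{d,\mathrm{lin}}}
\newcommand{\CoT}{\mathsf{CoT}\textnormal{-}T}
\newcommand{\ete}{\mathsf{e2e}\textnormal{-}T}
\newcommand{\id}{\mathsf{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\hot}{hot}

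\title{Hardness of Learning from Multiple Thinkers:\\
A Short Proof by Guessing and Correcting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive linear thresholds can be learned efficiently from the chains of thought of one thinker. Joshi, Magen, Srebro, Tsilivis and Vardi proved that learning them becomes cryptographically hard when two correct thinkers divide the inputs between them, or when the traces of a few correct thinkers are mixed at random. Their proof simulates depth-two threshold circuits and builds two circuit representations of each hard function.

We give a short proof of both theorems that uses no circuits. Our thinker guesses the answer and repeats its guess until it reaches a step at which it can correct it. The two thinkers of the first theorem differ only in their guess, and the thinkers of the second differ only in the order of their steps. The same construction serves under the lattice assumption and under the local pseudorandom generator assumption. Under the former, it also lowers the generation length needed for hardness from $\omega(\log d\log\log d)$ to $\omega(\log\log d)$.
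\end{abstract}

\paragraph{AI methodology.} This note, including its proofs, was written by an AI model.

\section{Introduction}

A chain of thought (CoT) shows a learner the steps that lead to an answer. If a single next-token rule produced all the steps in a dataset, then fitting that rule can be easy even when the map from questions to answers is hard to learn \cite{Mal24,JVB25}. Joshi, Magen, Srebro, Tsilivis and Vardi \cite{JMSTV26} examined what remains of this advantage when the data come from several rules, all of them correct. Their main theorem says that two rules can destroy it, even if each trace is tagged with the rule that wrote it.

Their reduction manufactures traces from final answers, so the traces must carry no further information. To arrange this, they represent a hard function by two different depth-two circuits, and then compile each circuit into an autoregressive linear threshold while tracking everything that the compilation reveals. This raises a question:
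\begin{center}
\emph{Can thinkers with uninformative traces be written down directly?}
\end{center}

\paragraph{In this work.} We show that they can. One lemma gives, for every initial guess $b$, a thinker whose trace on an input with label $y$ has the form $b\cdots b\,y\cdots y$. A thinker that guesses correctly therefore writes only copies of the label. The main theorem of \cite{JMSTV26} and its companion for uniform mixtures follow together, with a better bound in the lattice case. The only cryptographic result we import is Regev's reduction from lattice problems to learning with errors (LWE), on which the original proof also rests.

\subsection{Background: autoregressive linear thresholds}\label{sec:background}

We work in the framework of \cite{JVB25}. A \emph{thinker}, or generator, is a map $f:\bits^*\to\bits$. On input $x$ it writes the tokens $z_t=f(x,z_1,\dots,z_{t-1})$ for $t=1,\dots,T$. Its trace is $f^{\CoT}(x)=(z_1,\dots,z_T)$, and its end-to-end answer is $f^{\ete}(x)=z_T$. Write $v[-i]$ for the $i$th entry of $v$ from the end. The class $\Flin$ consists of the thinkers
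\[
f_w(v)=\thr\Bigl(\sum_{i=1}^{\min\{d,|v|\}}w[-i]\,v[-i]\Bigr),\qquad w\in\R^d,
\]
where $\thr(a)=1$ if $a\ge0$ and $\thr(a)=0$ otherwise. Inputs have length at most $d$.

\section{Multiple thinkers: definitions and results}\label{sec:results}

The models below are those of \cite{JMSTV26}. An adversary fixes an input distribution $\cD$, a target $h_*\in\Flin^{\ete}$, and thinkers $f_1,\dots,f_\kappa\in\Flin$ whose answers equal $h_*$ almost surely under $\cD$. The learner knows $d,T,\kappa$ and receives independent examples. It \emph{weakly learns} if, for some constants $\eps<1/2$ and $\delta<1$ and for every choice of the adversary, it outputs with probability at least $1-\delta$ a predictor $\widehat h$ with $\Pr_{x\sim\cD}[\widehat h(x)\ne h_*(x)]\le\eps$. The predictor may have any form, and the time to evaluate it counts toward the running time.

Throughout, $g:\mathbb N\to\mathbb N$ is any function such that $g(d)$ is computable in time $\poly(d)$. The two hardness assumptions are stated in Section~\ref{sec:prelim}.

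\subsection{Hardness under instance-dependent contribution biases}

\begin{definition}\label{def:bias}
Under \textbf{instance-dependent contribution bias with known provenance}, the adversary also fixes a map $\id$ from inputs to indices of thinkers. An example is $(x,j,f_j^{\CoT}(x))$, where $x\sim\cD$ and $j=\id(x)$.
\end{definition}

\begin{tcolorbox}[colback=white]
\begin{theorem}\label{thm:bias}
Suppose that either
\begin{enumerate}
\item[(a)] the lattice assumption (Assumption~\ref{as:lattice}) holds and $g(d)=\omega(\log\log d)$, or
\item[(b)] the local PRG assumption (Assumption~\ref{as:prg}) holds and $g(d)=\omega(1)$.
\end{enumerate}
Then no $\poly(d)$-time algorithm weakly learns $\Flin^{\ete}$ for all $T\le g(d)$ from $\kappa=2$ thinkers in the model of Definition~\ref{def:bias}.
\end{theorem}
\end{tcolorbox}

This contains Theorem~1 of \cite{JMSTV26}, which requires $g$ to be non-decreasing and, in case (a), to be $\omega(\log d\log\log d)$.

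\subsection{Hardness under an unfiltered uniform mixture}

\begin{definition}\label{def:mix}
In an \textbf{unfiltered uniform mixture}, an example is $(x,f_j^{\CoT}(x))$, where $x\sim\cD$ and the hidden index $j$ is uniform in $[\kappa]$ and independent of $x$.
\end{definition}

\begin{tcolorbox}[colback=white]
\begin{theorem}\label{thm:mix}
Under (a) or (b), no $\poly(d)$-time algorithm weakly learns $\Flin^{\ete}$ for all $T,\kappa\le g(d)$ from an unfiltered uniform mixture of $\kappa$ thinkers.
\end{theorem}
\end{tcolorbox}

This contains Theorem~2 of \cite{JMSTV26}, with the same improvement for both $T$ and $\kappa$.

\section{Discussion}

The original proofs of these two theorems span Appendices C, D, E and H of \cite{JMSTV26}. Three parts of that work are no longer needed.
\begin{itemize}
\item \emph{The circuit simulation.} There, a thinker writes the hidden gates, is forced to write zeros until those values line up with the second-layer weights, and then evaluates the output gate. Our thinker keeps its answer in its latest token, so it needs neither the waiting phase nor an output gate.
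\item \emph{The four representations.} There, Regev's decryption function is written as an intersection and as a union, and the PRG predicate as a CNF and as a DNF. For mixtures one also checks that at most one hidden gate fires. We exhibit one linear form for each assumption.
\item \emph{The separate reductions.} Here a learner in either model yields the same kind of statistical test, and the cryptographic arguments use only that test.
\end{itemize}
We give up some generality in return: we do not recover the simulation of arbitrary depth-two circuits, which has other uses in \cite{JMSTV26}.

\paragraph{Future directions.} We do not settle the questions in \cite{JMSTV26} of hardness for constant $T$ or for a uniform mixture of two thinkers. Constant $T$ needs different targets, since the $T$-slab functions used below are polynomial thresholds of degree less than $T$, which linear programming learns in polynomial time when $T$ is constant.

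\paragraph{Outline.} Section~\ref{sec:overview} explains the idea, Section~\ref{sec:related} gives the origins of the ingredients, and Section~\ref{sec:prelim} states the assumptions. Appendices~\ref{app:thinker} and~\ref{app:hardness} contain the whole proof of Theorems~\ref{thm:bias} and~\ref{thm:mix}. Appendix~\ref{app:active}, which is independent of the rest, gives a brief proof of the remaining headline result of \cite{JMSTV26}, on active collection of traces.

\section{Technical overview}\label{sec:overview}

\subsection{The targets: functions constant on parallel slabs}

\begin{definition}\label{def:slab}
Let $X\subseteq\bits^N$. A map $h:X\to\bits$ is a \textbf{$T$-slab function} if there is a real linear form $\ell$, with $0\le\ell<T$ on $X$, such that $h$ is constant on each slab $\{x\in X: j-1\le\ell(x)<j\}$, $j\in[T]$. Slabs may be empty, in which case we label them arbitrarily.
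\end{definition}

Both assumptions supply hard slab functions. An output bit of a local PRG is determined by the integer that $K$ seed bits spell in binary, which gives $2^K$ slabs. Decryption in Regev's scheme asks which half of $\Z_q$ contains an inner product. Writing the inner product as a sum of $k$ residues gives $2k$ slabs.

\subsection{The thinkers: hiding leakage by guessing and correcting}

The thinker starts from a guess $b$ and visits the slabs one per step. If the current slab contains the input, it writes the label of that slab. Otherwise it repeats its previous token. Membership in a slab is a quadratic inequality, so each step is a linear threshold of the previous token and the quadratic monomials of the input. Here are the traces for four slabs labeled $1,0,1,0$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Slab containing the input & 1 & 2 & 3 & 4\\
Label & 1 & 0 & 1 & 0\\
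\midrule
Trace with guess $0$ & 1111 & \textbf{0000} & 0011 & \textbf{0000}\\
Trace with guess $1$ & \textbf{1111} & 1000 & \textbf{1111} & 1110\\
\bottomrule
\end{tabular}
\end{center}
Beyond the guess and the label, a trace can reveal only the time of the correction. For Theorem~\ref{thm:bias} we give each input to the thinker that guesses its label, so no correction is ever seen (the bold entries). For Theorem~\ref{thm:mix} we fix the guess and rotate the order of the slabs, which makes the time of the correction uniform.

\section{Related Work}\label{sec:related}

\paragraph{Learning with CoT.} The plan of simulating traces from labels is due to \cite{JMSTV26}. So are both ways of carrying it out: selecting the thinker by the label, which they call a distribution fork, and averaging over cyclic shifts. We also use their device of spacing the input with zeros, so that it meets fresh weights at every step. What we add is the guess-and-correct thinker, which provides both sides of the fork and the mixture at once. Circuit simulation by autoregressive thresholds began in \cite{JVB25}. Magen, Joshi and Vardi \cite{MJV26} have since simulated size-$s$ circuits of any depth in $O(s^2)$ steps, and deduced end-to-end hardness from one-way functions. We know of no earlier proof of the multiple-thinker theorems besides the original.

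\paragraph{Hardness of supervised learning.} Turning a learner into a distinguisher is standard \cite{KV94,DLS14}, and our repeat-and-validate test is the one in \cite[Appendix D]{JMSTV26}. The encoding of hyperedges is, up to complementation, that of Daniely and Vardi \cite{DV21}. Klivans and Sherstov \cite{KS09} used Regev ciphertexts as examples and recognized intervals by quadratic inequalities. Tiegel \cite{Tie24} made the picture of parallel slabs explicit, and used high-degree polynomials to prove hardness for intersections of $\omega(\log\log N)$ halfspaces over $\R^N$.

Cutting a ciphertext into blocks, at the price of a subexponential dimension, appears in Vardi's lower bound for juntas \cite{Var26}. So do the $\ell_1$ bound that excludes decryption errors and the search for the first feasible dimension. His juntas have $\omega(\log\log N\log\log\log N)$ variables, so expanding them as DNFs would give too many terms even for the original form of Theorem~\ref{thm:bias}. We need only the \emph{sum} of the block residues, and this is the source of our shorter generation length.

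\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are in base two. For a bit $b$, the string $b^r$ consists of $r$ copies of $b$. For a finite set $\Sigma$ and $u\in\Sigma^k$, the one-hot encoding $\hot(u)\in\bits^{k|\Sigma|}$ lists the indicators of the events $u_j=a$, for $j\in[k]$ and $a\in\Sigma$. Every real function of the form $\sum_j v_j(u_j)$ is a linear form in $\hot(u)$.

\subsection{Cryptographic assumptions}

We use the two assumptions of \cite{JMSTV26} unchanged. Let $\lambda_i$ denote the $i$th successive minimum of an $n$-dimensional lattice. The problem $\mathsf{GapSVP}_p$ is to distinguish $\lambda_1\le\theta$ from $\lambda_1>p(n)\theta$, given the lattice and $\theta$. The problem $\mathsf{SIVP}_p$ is to find $n$ linearly independent lattice vectors of length at most $p(n)\lambda_n$.

\begin{assumption}\label{as:lattice}
There is no polynomial $p$ for which both $\mathsf{GapSVP}_p$ and $\mathsf{SIVP}_p$ have $2^{o(n)}$-time quantum algorithms.
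\end{assumption}

\begin{assumption}[Local PRGs with polynomial stretch \cite{Gol11,DV21}]\label{as:prg}
For every constant $c>1$ there are a constant $K$ and a predicate $P:\bits^K\to\bits$ with the following property. Draw a uniform seed $\sigma\in\bits^n$, and $n^c$ independent uniform tuples $u\in[n]^K$ with distinct entries. Given the tuples, every probabilistic polynomial-time algorithm has advantage at most $1/3$, for all large $n$, in distinguishing the labels $P(\sigma_{u_1},\dots,\sigma_{u_K})$ from independent fair bits.
\end{assumption}

\subsection{Learning with errors}

In decision LWE with parameters $(n,m,q,\alpha)$, we are given $a_1,\dots,a_m\in\Z_q^{n+1}$ and must distinguish two cases. In the \emph{uniform case} the vectors are independent and uniform. In the \emph{LWE case} there is a hidden vector $s=(s',1)$, with $s'$ uniform in $\Z_q^n$. The first $n$ coordinates of each $a_i$ are uniform, and the last is determined by $\langle a_i,s\rangle\equiv e_i\pmod q$. Each $e_i$ is a centered Gaussian of standard deviation $\alpha q/\sqrt{2\pi}$, rounded to the nearest integer. All draws are independent.

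\begin{proposition}[{Regev \cite[Theorem 1.1 and Section 4]{Reg09}; see also \cite[Theorem 4.2.4]{Pei16}}]\label{prop:regev}
Let $m,q\le\poly(n)$ with $q$ prime, and let $\alpha\in(0,1)$ satisfy $\alpha q>2\sqrt n$. Given an oracle that solves decision LWE with constant advantage, a polynomial-time quantum algorithm solves $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ in dimension $n$ within a factor $\widetilde O(n/\alpha)$.
\end{proposition}

A $2^{o(n)}$-time distinguisher for such parameters would therefore refute Assumption~\ref{as:lattice}.

\appendix

\section{The guess-and-correct thinker}\label{app:thinker}

Let $N\ge3$, $2\le T\le N$ and $d=N^3$. List the multilinear monomials of degree at most two in $N$ variables, including the constant, as $\mu_1,\dots,\mu_D$. Note that $D<N^2$. For $x\in\bits^N$, define $\phi(x)\in\bits^d$ by $\phi(x)[-iT]=\mu_i(x)$ for $i\in[D]$, with zeros elsewhere.

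\begin{lemma}\label{lem:thinker}
For every $T$-slab function $h$ on $X\subseteq\bits^N$, every ordering of its slabs, and every bit $b$, there is a thinker $f\in\Flin$ such that
\[
f^{\CoT}(\phi(x))=b^{\,p-1}\,h(x)^{\,T-p+1}\qquad\text{whenever $x$ lies in the $p$th slab of the ordering.}
\]
In particular, $f^{\ete}(\phi(x))=h(x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
Since $X$ is finite, we can add a small constant $\eta>0$ to $\ell$ so that no point changes slab and $\ell$ takes no integer value on $X$. If the $t$th slab of the ordering is $\{j-1<\ell<j\}$, put $Q_t=(\ell-j+1)(j-\ell)/T^2$. Then $Q_t\in(0,1)$ on this slab and $Q_t\in(-1,0)$ on the rest of $X$. Let $y_t$ be the label of this slab, and define
\[
z_0=b,\qquad z_t=\thr\bigl(z_{t-1}+R_t(x)\bigr),\qquad\text{where}\quad
R_t=\begin{cases}Q_t&\text{if }y_t=1,\\-1-Q_t&\text{if }y_t=0.\end{cases}
\]
Outside the $t$th slab we have $R_t\in(-1,0)$, so $z_t=z_{t-1}$. Inside it we have $R_t>0$ if $y_t=1$ and $R_t<-1$ if $y_t=0$, so $z_t=y_t=h(x)$. Hence $(z_1,\dots,z_T)$ is the required trace.

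To generate it, set $w[-1]=1$, and let $w[-(iT+t-1)]$ be the coefficient of $\mu_i$ in $R_t$, for $i\in[D]$ and $t\in[T]$. For $t=1$, use $b+R_1$ in place of $R_1$. The indices $iT+t-1$ are distinct and lie between $T$ and $d$. Set all other weights to zero. At step $t$, the bit $\mu_i(x)$ has moved to position $-(iT+t-1)$, so the input contributes $R_t(x)$, or $b+R_1(x)$ if $t=1$. For $t>1$ the generated tokens occupy positions $-1,\dots,-(t-1)$, and they contribute $z_{t-1}$ because $t-1<T$. Thus $f_w$ writes $z_t$.
\end{proof}

\section{Proof of Theorems~\ref{thm:bias} and~\ref{thm:mix}}\label{app:hardness}

Suppose that a $\poly(d)$-time weak learner, with constants $\eps$ and $\delta$, exists in the setting of either theorem. Put $T_N=\min\{N,g(N^3)\}$. Then $T_N=\omega(\log\log N)$ in case (a), and $T_N=\omega(1)$ in case (b).

\subsection{From a learner to a test for slab functions}

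\begin{lemma}\label{lem:test}
There are a constant $c\ge1$ and a $\poly(N)$-time test that uses at most $N^c$ i.i.d.\ pairs $(x,y)\in\bits^N\times\bits$ and satisfies the following, uniformly over their distribution.
\begin{enumerate}
\item If $y=h(x)$ for a $T_N$-slab function $h$ on the support of $x$, it accepts with probability $1-o(1)$.
\item If $y$ is a fair bit independent of $x$, it accepts with probability $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=N^3$ and $T=T_N\le g(d)$. We convert each pair $(x,y)$ into an example for the learner. In case~1, Lemma~\ref{lem:thinker} shows that the examples are legitimate, with a target satisfying $h_*(\phi(x))=h(x)$ on the support:
\begin{itemize}
\item For Theorem~\ref{thm:bias}, output the input $\phi(x)$, the index $y$, and the trace $y^T$. This is what the two thinkers $f_0,f_1$ with guesses $b=0,1$ produce when $\id=h_*$.
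\item For Theorem~\ref{thm:mix}, output $(\phi(x),0^{p-1}y^{T-p+1})$ with $p$ uniform in $[T]$. This is the uniform mixture of the $\kappa=T$ thinkers given by the guess $0$ and the $T$ cyclic shifts of one ordering, since these shifts put each slab in each position exactly once.
\end{itemize}
Run the learner $N$ times on independent batches. Cut off any run or evaluation that exceeds its time bound, and use the prediction $0$ in its place. Let $\gamma=1/2-\eps$. Draw $N$ fresh pairs, and accept if, for some returned $\widehat h$, the predictor $\widehat h\circ\phi$ errs on at most a $(1-\gamma)/2$ fraction of them.

In case~1, some run achieves error at most $1/2-\gamma$, except with probability at most $\delta^N$. By Hoeffding's inequality, the test rejects with probability at most $\delta^N+e^{-\gamma^2N/2}$. In case~2, the mistakes of each predictor on the fresh pairs are independent fair bits, so the test accepts with probability at most $Ne^{-\gamma^2N/2}$.
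\end{proof}

\subsection{The test breaks local PRGs}

Assume (b). Take the $K$ and $P$ that Assumption~\ref{as:prg} gives for $n^{c+1}$ tuples. Let $N=Kn$, and give the test the points $x=\hot(u)$ with their labels. There are enough of them, since $N^c\le n^{c+1}$ for large $n$. Random labels fall under case~2. A pseudorandom label is determined by the integer
\[
\ell(x)=\sum_{j=1}^K2^{j-1}\sigma_{u_j}\in[0,2^K),
\]
which is a linear form in $x$ for each fixed seed. As $2^K\le T_N$ for large $n$, this falls under case~1. The test therefore has advantage $1-o(1)$ and runs in time $\poly(n)$, a contradiction.

\subsection{The test breaks LWE}

Assume (a). Let $m=n^2$, let $q$ be a prime in $[n^4,2n^4]$, and let $\alpha=n/q$. Given an instance $a_1,\dots,a_m$, we generate pairs by Regev's encryption, shifted by about $q/4$. For each pair, draw a fair bit $y$ and a uniform subset $I\subseteq[m]$, and put
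\[
u=\sum_{i\in I}a_i+\bigl(0,\dots,0,\lfloor(2y+1)q/4\rfloor\bigr)\in\Z_q^{n+1}.
\]
Cut $u$ into $k=\lceil(n+1)/L\rceil$ blocks $u_1,\dots,u_k\in\Z_q^L$, padding with zeros. Give the test the point $x=\hot(u_1,\dots,u_k)$, of dimension $N=kq^L$, with the label $y$. We choose the block length by trying $L=1,2,\dots$ until $2k\le T_N$.

\paragraph{Runtime.} Fix any $\beta>0$. The value $L=\lceil\beta n/\log n\rceil$ gives $k=O_\beta(\log n)$ and $N\ge2^{\beta n}$, hence $T_N=\omega(\log n)$. So this value qualifies for large $n$. The least qualifying $L$ is therefore $o(n/\log n)$, and the search and the test together take time $\poly(n,q^L)=2^{o(n)}$.

\paragraph{The LWE case.} Since $\mathbb E\sum_i|e_i|\le n^3$, we have $\sum_i|e_i|<q/8$ with probability at least $1-8/n$. Fix such an instance. Every pair satisfies
\[
\langle u,s\rangle\equiv\sum_{i\in I}e_i+\lfloor(2y+1)q/4\rfloor\pmod q,
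\]
so this residue lies in $[0,q/2)$ if $y=0$, and in $[q/2,q)$ if $y=1$. Cut $s$ into blocks $s_j$ in the same way as $u$, and set
\[
\ell(x)=\frac2q\sum_{j=1}^k\bigl(\langle u_j,s_j\rangle\bmod q\bigr)\in[0,2k).
\]
This is a linear form in $x$, and it differs from $\frac2q(\langle u,s\rangle\bmod q)$ by an even integer. Hence $y=\lfloor\ell(x)\rfloor\bmod2$. Case~1 applies, and the test accepts with probability $1-o(1)$.

\paragraph{The uniform case.} We use the usual leftover hash argument. Two distinct subsets of $[m]$ have equal sums with probability $q^{-(n+1)}$. So, on average over the instance, the law of $\sum_{i\in I}a_i$ has squared Euclidean distance at most $2^{-m}$ from the uniform law. By Cauchy--Schwarz, its average total variation distance from uniform is at most $(q^{n+1}2^{-m})^{1/2}=2^{-\Omega(n^2)}$. Replacing all $2^{o(n)}$ subset sums by independent uniform vectors thus changes the acceptance probability by $o(1)$. After the replacement $x$ is independent of $y$. Case~2 applies, and the test accepts with probability $o(1)$.

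\medskip
We have solved decision LWE in time $2^{o(n)}$ with advantage $1-o(1)$. By Proposition~\ref{prop:regev} this contradicts Assumption~\ref{as:lattice}, and both theorems are proved. \qed

\begin{remark}[Polynomially bounded weights]
In both applications, the coefficients of $\ell$ are multiples of $1/q$ in $[0,T]$, with $q\le N$ (take $q=1$ for the PRG). We may then use $\eta=1/(2q)$ in Lemma~\ref{lem:thinker}, and $4q^2T^2w$ is an integer vector with entries bounded by a fixed polynomial in $d$. Both theorems therefore hold for such weights, as anticipated in \cite[Section 6.1]{JMSTV26}.
\end{remark}

\section{Active and adaptive collection}\label{app:active}

For completeness we also prove Theorem~3 of \cite{JMSTV26}. The idea of using boosting is theirs. We only shorten the bookkeeping, by replacing AdaBoost and its retries with the classical doubling rule (see, e.g., \cite{Cla95}).

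Let $\cF$ be any class of thinkers, and let $\cH=\cF^{\ete}$ have VC dimension at most $V$, where $V\ge1$. The learner receives $m$ i.i.d.\ inputs labeled by $h_*\in\cH$. In each round it selects at most $M$ of them. An adversary then chooses any $f\in\cF$ with $f^{\ete}=h_*$ and reveals its traces on the selected inputs.

\begin{theorem}
Error $\eps$ can be achieved with probability $0.99$ using $m=\widetilde O(V/\eps)$, $M=O(V)$ and $\kappa=O(\log m)$ rounds. The learner runs in time $\poly(d,T,1/\eps)$ if $V\le\poly(d,T)$, thinkers can be evaluated in polynomial time, and a thinker consistent with traces from a single source can be found in polynomial time.
\end{theorem}

\begin{proof}
We use the realizable VC bound \cite{BEHW89}. For a class of VC dimension $V'$, with probability at least $1-\delta'$, \emph{every} member consistent with $O((V'\log(2/\eps')+\log(1/\delta'))/\eps')$ random examples has error at most $\eps'$.

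Give each of the $m$ examples weight $1$. In each round, sample $M$ examples in proportion to their weights, request their traces, and find a consistent thinker. Double the weight of every one of the $m$ examples that it answers wrongly. After an odd number $\kappa$ of rounds, output the majority of the $\kappa$ answers.

Choose $M=O(V)$ by the VC bound with $\eps'=\delta'=0.05$. Whatever the adversary does, the expected weighted error in each round, given the past, is at most $0.1$. The expected final total weight is therefore at most $1.1^\kappa m$. An example on which the majority errs has weight at least $2^{\kappa/2}$. By Markov's inequality, such an example exists with probability at most $m(1.1/\sqrt2)^\kappa$, which is below $0.005$ for some $\kappa=O(\log m)$.

Majorities of $\kappa$ members of $\cH$ form a class of VC dimension $O(\kappa V\log(\kappa V))$ \cite[Lemma 10.3]{SB14}. By the VC bound with $\delta'=0.005$, a sample of size $m=O((V/\eps)\log^3(2V/\eps))$ suffices for every consistent majority to have error at most $\eps$. The running time is that of $\kappa$ consistency calls and $O(\kappa mT)$ token evaluations, up to polynomial overhead.
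\end{proof}

\end{document}
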